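# Parametric LTL with Costs: One Clock Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric LTL with costs (cPLTL) has temporal operators whose scope is limited by variable bounds on the accumulated cost. Zimmermann proved that, for well-formed formulas and finite systems with one non-negative cost function, model checking is PSPACE-complete and solving games is 2EXPTIME-complete. We give a shorter proof of both results by a single reduction to LTL. The system is multiplied with a deterministic clock that ticks after every $N$ steps of positive cost, and then the ordinary LTL algorithm is run. One lemma shows that this is correct for both problems. It also yields the known exponential and doubly-exponential bounds on the parameters.

## 1 Introduction

The LTL formula $\mathbf G(q\to\mathbf F p)$ promises a response to each request, but says nothing about how long the response takes. Parameterized logics fill this gap. In PLTL, due to Alur et al. [1], one writes $\mathbf G(q\to\mathbf F_{\le x}\,p)$ and asks whether some value of $x$ makes the formula true. Alur et al. solved the model checking problem by pumping arguments that bound the relevant values. Kupferman et al. [6] introduced the alternating-color technique for the fragment PROMPT-LTL. Zimmermann carried it over to PLTL games [14] and then to cPLTL [15], where $x$ bounds cost rather than time. The two main theorems of [15] state that, for well-formed formulas, cPLTL model checking is PSPACE-complete and solving cPLTL games is 2EXPTIME-complete.

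Apart from a common lemma on colorings, these theorems have separate proofs in [15].

- For model checking, colors are guessed. This leads to a non-emptiness problem for "pumpable" paths in colored Büchi graphs, a lemma on short witnesses, and a dedicated algorithm.
- For games, colors are chosen by Player 0. This requires additional choice vertices, a "blinking" semantics that skips them, translations of strategies in both directions, and a second pumping argument over finite memory.

Both proofs also use an auxiliary formula that ties infinitely many color changes to infinite cost.

We show that nobody has to choose the colors. First, we replace color changes by the ticks of a clock that counts steps of positive cost modulo $N$. If Player 0 wins the resulting LTL game, the same strategy wins the cPLTL game. Second, we show that if Player 1 wins the LTL game and $N$ is large enough, then he wins against every bound. He postpones each tick by repeatedly *rewinding* his strategy to an earlier situation of the same type. Model checking is the case where Player 0 has no moves.

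Both theorems then follow from the classical LTL algorithms, without the constructions listed above. This includes costs in binary, the computation of winning strategies, and the bounds on valuations. We do not treat the extensions discussed in the later sections of [15], namely dynamic logic, several cost functions, and optimization.

Several ingredients come from earlier work. Lemma 1 is a variant of the alternating-color lemma of [6, 15], and regularly spaced colorings occur inside the correctness proofs of those papers. Minimizing the parameters of always operators goes back to [1], and keeping only the sign of a cost is used in [4]. The closest construction is that of Tentrup et al. [10], who add a counter to a PROMPT-LTL game to approximate optimal bounds. There, Player 0 still chooses the colors, and the required range of the counter is taken from the realizability theorem of [6].

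Rewinding also has precedents. Erasing cycles from a simulated play is a classical device [3], and Weinert and Zimmermann [12] reset a counter while simulating a strategy of Player 1. Recording the largest priority of a segment is standard (see, e.g., [5]). On a single path, rewinding amounts to the pumping of [6]. Our contribution is Lemma 2, which proves directly that one fixed clock works for both problems.

Section 2 contains the definitions and the facts about LTL that we use. Section 3 presents the reduction and its correctness proof. Sections 4 and 5 derive the two theorems.

## 2 Parametric LTL with Costs

We use the definitions of [15]. Let $P$ be a finite set of propositions with a distinguished element $\kappa$. Formulas are generated by
$$\varphi ::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf F_{\le x}\varphi\mid\mathbf G_{\le y}\varphi,$$
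where $p\in P$ and $x,y$ are variables. As in [15], all formulas are assumed to be *well-formed*: no variable occurs both in an $\mathbf F_{\le}$ and in a $\mathbf G_{\le}$. The size $|\varphi|$ is the number of distinct subformulas. Formulas without variables are LTL formulas.

A *cost-trace* is a sequence $w=w_0c_0w_1c_1\cdots$ with $w_n\subseteq P$ and $c_n\in\mathbb N$, in which $c_n>0$ if and only if $\kappa\in w_{n+1}$. For $m\le n$, let $\mathrm{cst}(m,n)=c_m+\dots+c_{n-1}$. Call position $n$ *costly* if $\kappa\in w_n$. If all costs are at most $W$ and the interval $(m,n]$ has $j$ costly positions, then
$$j\le \mathrm{cst}(m,n)\le jW. \tag{1}$$

A *valuation* $\alpha$ maps variables to $\mathbb N$. The LTL operators have their usual meaning, and

- $(w,m,\alpha)\models\mathbf F_{\le x}\psi$ if $(w,n,\alpha)\models\psi$ for some $n\ge m$ with $\mathrm{cst}(m,n)\le\alpha(x)$;
- $(w,m,\alpha)\models\mathbf G_{\le y}\psi$ if $(w,n,\alpha)\models\psi$ for all $n\ge m$ with $\mathrm{cst}(m,n)\le\alpha(y)$.

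We abbreviate $(w,0,\alpha)\models\varphi$ to $(w,\alpha)\models\varphi$.

An *arena* $\mathcal A=(V,V_0,V_1,v_I,E,\ell,\mathrm{cst})$ is a finite directed graph $(V,E)$ without dead ends. Its vertices are partitioned into those of Player 0 and those of Player 1. It has an initial vertex $v_I$, labels $\ell\colon V\to2^P$, and costs $\mathrm{cst}\colon E\to\mathbb N$ written in binary. An edge $(v,v')$ has positive cost if and only if $\kappa\in\ell(v')$. We write $W$ for the largest cost.

A *play* $\rho$ is an infinite path from $v_I$. Its labels and costs form a cost-trace $\mathrm{tr}(\rho)$. A *strategy* for Player $i$ selects a successor after each play prefix ending in $V_i$. A strategy for Player 0 *wins* the game $(\mathcal A,\varphi)$ *with respect to* $\alpha$ if $(\mathrm{tr}(\rho),\alpha)\models\varphi$ for every play $\rho$ consistent with it.

A *transition system* is an arena with $V_0=\emptyset$. It *satisfies* $\varphi$ with respect to $\alpha$ if the traces of all its plays do, that is, if the only strategy of Player 0 wins.

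A *parity automaton* has a finite state set $Q$, an initial state $q_I$, a transition function $\delta$ with values in $2^Q$, and priorities $\Omega\colon Q\to\mathbb N$. A *run* on $a_0a_1\cdots$ is a sequence $q_0q_1\cdots$ with $q_0\in\delta(q_I,a_0)$ and $q_{n+1}\in\delta(q_n,a_{n+1})$. Thus $q_n$ is the state after reading $a_n$. The run is *accepting* if the largest priority occurring infinitely often is even. The automaton is *deterministic* if all values of $\delta$ are singletons.

We use three classical facts about an LTL formula $\theta$.

**(A)** The words violating $\theta$ are recognized by a nondeterministic Büchi automaton, hence a parity automaton with two priorities, with $2^{O(|\theta|)}$ states. States have descriptions of polynomial length, and transitions and priorities can be checked in polynomial time [11].

**(B)** These words are also recognized by a deterministic parity automaton with $2^{2^{O(|\theta|)}}$ states and $2^{O(|\theta|)}$ priorities, constructible in doubly-exponential time [7].

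**(C)** In a game with $n\ge2$ vertices, either Player 0 has a strategy enforcing $\theta$, or Player 1 has one enforcing its violation. The winner and a finite-state winning strategy can be computed in time $n^{2^{O(|\theta|)}}$. This is the usual algorithm: take the product with the automaton from (B) and solve the resulting parity game. With $m$ vertices and $d$ priorities, the latter takes time $m^{O(d)}$ [13].

## 3 The Clock Technique

Let $t\notin P$ be a new proposition. A *marking* of a cost-trace $w$ is a word obtained from $w_0w_1\cdots$ by adding $t$ at some positions, called *ticks*. It is *$k$-spaced* if, for all ticks $i<j$, the interval $(i,j]$ has at least $k$ costly positions. The *$N$-periodic* marking has its ticks at the $N$-th, $2N$-th, $3N$-th, … costly position, as far as these exist. A marking may have only finitely many ticks.

The LTL formula $\mathrm{rel}(\varphi)$ is obtained from $\varphi$ by the rules
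$$\mathrm{rel}(\mathbf F_{\le x}\psi)=\neg t\;\mathbf U\,\big((\mathbf X\neg t)\,\mathbf U\,\mathrm{rel}(\psi)\big),\qquad \mathrm{rel}(\mathbf G_{\le y}\psi)=(\mathbf X\kappa)\,\mathbf R\,\mathrm{rel}(\psi),$$
leaving literals and all other operators unchanged. Its size is $O(|\varphi|)$.

The first formula holds at $m$ if and only if there are $m\le j\le n$ such that $\mathrm{rel}(\psi)$ holds at $n$ and neither $[m,j)$ nor $(j,n]$ contains a tick. So it asks for $\mathrm{rel}(\psi)$ at *some $n\ge m$ such that $[m,n]$ contains at most one tick*. The second formula asks for $\mathrm{rel}(\psi)$ at *all $n\ge m$ with $\mathrm{cst}(m,n)=0$*.

For $N\ge1$, let $\alpha_N$ map the variables of the $\mathbf F_\le$ operators in $\varphi$ to $2NW$, and all other variables to $0$.

**Lemma 1** (cp. [6, 15])**.** *Let $w$ be a cost-trace with costs at most $W$.*

1. *If $(w,\alpha)\models\varphi$ and $k>\alpha(x)$ for all variables $x$ of $\varphi$, then every $k$-spaced marking of $w$ satisfies $\mathrm{rel}(\varphi)$.*
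2. *If the $N$-periodic marking of $w$ satisfies $\mathrm{rel}(\varphi)$, then $(w,\alpha_N)\models\varphi$.*

*Proof.* We prove both implications for all subformulas and positions by structural induction. Every operator is monotone in its arguments. Hence it suffices to check that the set of positions $n$ over which a parameterized eventuality ranges does not shrink, and that the set for a parameterized always does not grow.

1. If $\mathrm{cst}(m,n)\le\alpha(x)$, then $(m,n]$ has fewer than $k$ costly positions by (1), so $[m,n]$ contains at most one tick. If $\mathrm{cst}(m,n)=0$, then $\mathrm{cst}(m,n)\le\alpha(y)$.

2. If $[m,n]$ contains at most one tick, then it has fewer than $2N$ costly positions, so $\mathrm{cst}(m,n)\le2NW=\alpha_N(x)$ by (1). If $\mathrm{cst}(m,n)\le\alpha_N(y)$, then $\mathrm{cst}(m,n)=0$, since well-formedness gives $\alpha_N(y)=0$. ∎

Next, we build the periodic marking into the arena. Let $[v]=1$ if $\kappa\in\ell(v)$, and $[v]=0$ otherwise. The *clocked arena* $\mathcal A_N$ is defined as follows.

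- Its vertex set is $V\times\mathbb Z_N$, and $(v,c)$ belongs to the owner of $v$. The initial vertex is $(v_I,[v_I])$.
- For each $(v,v')\in E$ and each $c$, there is an edge from $(v,c)$ to $(v',c+[v'])$ with the same cost.
- The label of $(v,c)$ is $\ell(v)\cup\{t\}$ if $[v]=1$ and $c=0$, and $\ell(v)$ otherwise.

The clock is deterministic, so we identify the plays and strategies of $\mathcal A_N$ with those of $\mathcal A$. The labels of a play $\rho$ in $\mathcal A_N$ form the $N$-periodic marking of $\mathrm{tr}(\rho)$.

Since $\mathrm{rel}(\varphi)$ does not depend on $N$, we may choose $N$ after fixing an automaton for it.

**Lemma 2.** *Let $\mathfrak B$ be a parity automaton with state set $Q$ and $d$ priorities that recognizes the words violating $\mathrm{rel}(\varphi)$. Assume that $\mathfrak B$ is deterministic or that $V_0=\emptyset$. Let $N\ge|V|\cdot|Q|\cdot d+2$.*

1. *A strategy for Player 0 that wins the LTL game $(\mathcal A_N,\mathrm{rel}(\varphi))$ also wins $(\mathcal A,\varphi)$ with respect to $\alpha_N$.*
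2. *If there is no such strategy, then no strategy for Player 0 wins $(\mathcal A,\varphi)$ with respect to any valuation.*

*Proof.* The first claim is immediate from Lemma 1.2.

For the second, fix a strategy $\sigma$ for Player 0 in $\mathcal A$ and a number $k$. We construct a play consistent with $\sigma$ whose trace has a $k$-spaced marking accepted by $\mathfrak B$. As $k$ is arbitrary, Lemma 1.1 then shows that $\sigma$ does not win with respect to any valuation.

*The tree.* By (C), Player 1 has a winning strategy in $(\mathcal A_N,\mathrm{rel}(\varphi))$. Let $T$ be the tree of non-empty play prefixes consistent with it. If a node $h$ ends in $(v,c)$, put $v(h)=v$ and let $\lambda(h)$ be the label of $(v,c)$. Call $h$ *costly* if $\kappa\in\lambda(h)$, and a *tick* if $t\in\lambda(h)$. If $v(h)\in V_0$, then $h$ has a child for each successor of $v(h)$. Otherwise it has exactly one child.

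Assign a state $q(h)$ to each node so that every branch carries an accepting run of $\mathfrak B$ on its labels. If $\mathfrak B$ is deterministic, take the state reached after reading the labels from the root to $h$. If $V_0=\emptyset$, then $T$ has only one branch, and we take any accepting run on it.

Let $\mu(h)$ be the largest priority on the path from the last tick at or above $h$ down to $h$, both ends included. If there is no such tick, the path starts at the root. The *type* of $h$ is the triple $(v(h),q(h),\mu(h))$.

A *twin* of $h$ is a proper ancestor $h'$ such that $h'$ and $h$ are costly, they have the same type, and the path from $h'$ to $h$, both ends included, contains no tick. In particular, $\lambda(h')=\lambda(h)$. Strictly between two consecutive ticks of a branch there are $N-1$ costly nodes, which is more than the number of types. Therefore:

> $(*)$ Between any two consecutive ticks of a branch, some node has a twin.

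*The walk.* We define nodes $h_0,h_1,\dots$, starting at the root. Given $h_0,\dots,h_n$, let $g$ be the only child of $h_n$ if $v(h_n)\in V_1$, and the child with $v(g)=\sigma(v(h_0)\cdots v(h_n))$ otherwise.

- If $g$ has a twin, and fewer than $k$ rewinds have occurred since the last visit to a tick (or since the start, if there was none), let $h_{n+1}$ be a twin of $g$. Such a step is a *rewind*.
- Otherwise, let $h_{n+1}=g$.

In both cases $h_{n+1}$ has the same type and label as $g$. Hence $\rho=v(h_0)v(h_1)\cdots$ is a play of $\mathcal A$ consistent with $\sigma$, the word $u=\lambda(h_0)\lambda(h_1)\cdots$ is a marking of $\mathrm{tr}(\rho)$, and $r=q(h_0)q(h_1)\cdots$ is a run of $\mathfrak B$ on $u$.

A rewind neither reaches nor crosses a tick. So the ticks among $h_0,\dots,h_n$ are exactly the ticks on the path from the root to $h_n$, each visited once and in order.

*The marking $u$ is $k$-spaced.* Let $i<j$ be consecutive ticks of $u$. Then $h_i$ and $h_j$ are consecutive ticks of a branch, and by $(*)$ some node $g$ between them has a twin. The walk descends by at most one edge per step, and a rewind does not descend. So at some time between $i$ and $j$, the walk moves from the parent of $g$ to $g$ instead of rewinding. This happens only if $k$ rewinds have occurred since time $i$. Each of them ended in a costly node, so $(i,j]$ has at least $k$ costly positions.

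*The run $r$ is accepting.* If $u$ has finitely many ticks, then there are finitely many rewinds. The walk eventually follows a branch, so $r$ shares a suffix with an accepting run.

Otherwise, the visited ticks are exactly the ticks of one branch $\beta$. Let $i<j$ be consecutive ticks of $u$. Since passing to a twin preserves the type, induction on $n$ gives
$$\mu(h_n)=\max\{\Omega(q(h_i)),\dots,\Omega(q(h_n))\}\qquad\text{for } i\le n<j.$$
Take $n=j-1$ and note that $h_{j-1}$ is the parent of $h_j$. It follows that the largest priority of $r$ on $[i,j)$ equals the largest priority on $\beta$ from $h_i$ down to the parent of $h_j$. Thus $r$ and the accepting run on $\beta$ have the same largest priority occurring infinitely often. ∎

## 4 Model Checking

The cPLTL model checking problem is to decide whether a given transition system satisfies a given formula with respect to some valuation.

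**Theorem 1.** *Model checking for well-formed cPLTL formulas is PSPACE-complete.*

*Proof.* LTL model checking is PSPACE-hard [9]. It is the special case in which there are no variables, all costs are zero, and $\kappa$ holds nowhere.

For membership, let $\mathcal A$ be the transition system, and let $\mathfrak B$ be the automaton that (A) provides for $\mathrm{rel}(\varphi)$. Since $V_0=\emptyset$, Lemma 2 applies with $N=|V|\cdot2^{O(|\varphi|)}$. Thus $\mathcal A$ satisfies $\varphi$ with respect to some valuation if and only if $\mathcal A_N$ satisfies the LTL formula $\mathrm{rel}(\varphi)$.

We test the latter with the usual on-the-fly algorithm. To find a violation, it guesses a path in the product of $\mathcal A_N$ and $\mathfrak B$ to an accepting state, followed by a non-empty cycle back to the same product vertex. It stores a constant number of product vertices. With the clock value written in binary, each has polynomially many bits. Savitch's theorem and closure of PSPACE under complement finish the proof. ∎

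Lemma 2 also shows that $\alpha_N$ works whenever any valuation does.

**Corollary 1.** *If a transition system with vertex set $V$ and largest cost $W$ satisfies a well-formed formula $\varphi$ with respect to some valuation, then it does so with respect to one bounded by $|V|\cdot W\cdot2^{O(|\varphi|)}$.*

## 5 Infinite Games

For games we use the same reduction, with a deterministic automaton fixing the period.

**Theorem 2.** *Given an arena $\mathcal A$ and a well-formed cPLTL formula $\varphi$, it is 2EXPTIME-complete to decide whether Player 0 has a strategy that wins $(\mathcal A,\varphi)$ with respect to some valuation. If she does, a finite-state such strategy can be computed in doubly-exponential time.*

*Proof.* Hardness is inherited from LTL games [8, 2], as above.

For membership, let $\mathfrak B$ be the automaton that (B) provides for $\mathrm{rel}(\varphi)$. It is deterministic, so Lemma 2 applies with $N=|V|\cdot2^{2^{O(|\varphi|)}}$. It therefore suffices to solve the LTL game $(\mathcal A_N,\mathrm{rel}(\varphi))$. By (C), this takes time
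$$(|V|\cdot N)^{2^{O(|\varphi|)}}=(2|V|)^{2^{O(|\varphi|)}},$$
which is doubly-exponential in the size of the input. If Player 0 wins, (C) also supplies a finite-state winning strategy. Storing the clock value in its memory makes it a finite-state strategy in $\mathcal A$, which wins with respect to $\alpha_N$ by Lemma 2.1. ∎

**Corollary 2.** *If $\varphi$ is well-formed and Player 0 wins $(\mathcal A,\varphi)$ with respect to some valuation, then she wins with respect to one bounded by $|V|\cdot W\cdot2^{2^{O(|\varphi|)}}$.*

## 6 Conclusion

Model checking and solving games for cPLTL both reduce to the corresponding LTL problem on the product with a periodic clock. The only difference between the two reductions is the period. A counterexample to a model checking instance is a single path, so a nondeterministic automaton can label it and an exponential period suffices. A strategy of Player 1 is a tree, which we label with a deterministic automaton, and the period becomes doubly-exponential.

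The argument uses that there is only one cost function. With several clocks, rewinding one of them could cross a tick of another, so that setting would need an additional argument.

## References

1. R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.
2. R. Alur, S. La Torre, P. Madhusudan. Playing games with boxes and diamonds. *CONCUR*, 2003.
3. A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8, 1979.
4. N. Fijalkow, M. Zimmermann. Parity and Streett games with costs. *Log. Methods Comput. Sci.* 10(2), 2014.
5. F. Klein, M. Zimmermann. Prompt delay. *FSTTCS*, 2016. arXiv:1602.05045.
6. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
7. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
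8. A. Pnueli, R. Rosner. On the synthesis of an asynchronous reactive module. *ICALP*, 1989.
9. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.
10. L. Tentrup, A. Weinert, M. Zimmermann. Approximating optimal bounds in Prompt-LTL realizability in doubly-exponential time. *GandALF*, 2016. arXiv:1511.09450.
11. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.
12. A. Weinert, M. Zimmermann. Easy to win, hard to master: Optimal strategies in parity games with costs. *Log. Methods Comput. Sci.* 13(3), 2017. arXiv:1604.05543.
13. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theor. Comput. Sci.* 200, 1998.
14. M. Zimmermann. Optimal bounds in parametric LTL games. *Theor. Comput. Sci.* 493, 2013.
15. M. Zimmermann. Parameterized linear temporal logics meet costs: Still not costlier than LTL. *Acta Informatica* 55(2), 129–152, 2018. arXiv:1505.06953.
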